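# A short convergence proof for the superimposed algorithm for split equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Yao, Liou and Yao proved that their superimposed algorithm converges strongly for consistent split equilibrium and fixed point problems in real Hilbert spaces, with nonexpansive mappings and standard monotone bifunctions. We give a short proof under their hypotheses, without their two ratio conditions on the resolvent parameters. It rests on one inequality, used only at the steps where the distance to the solution does not fall by a prescribed amount. It needs no preliminary bound on the iterates, no asymptotic regularity and no lemma on recursive inequalities.

**MSC:** 47H09; 47J25; 65K10

**Keywords:** split equilibrium problem; split fixed point; nonexpansive mapping; strong convergence

## 1 Introduction

This note concerns a split problem that combines three older ones. Throughout, $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear.

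### Problem 1: split feasibility

Censor and Elfving [1] asked for a point $x\in C$ with $Ax\in D$. Byrne's CQ method [2] seeks such a point by iterating $P_C(I+\delta A^*(P_D-I)A)$, where $P_C$ and $P_D$ are the metric projections.

### Problem 2: split common fixed points

Censor and Segal [3] replaced the two sets by fixed point sets. The task becomes to find $x\in\operatorname{Fix}(T)$ with $Ax\in\operatorname{Fix}(S)$.

### Problem 3: equilibria

For $F:C\times C\to\mathbb R$, the equilibrium problem [4] has the solution set
$$\operatorname{EP}(F)=\{x\in C: F(x,y)\ge0\text{ for all }y\in C\}.$$

He and Du [5] merged these problems by looking for a point of
$$\Gamma=\{x\in\operatorname{Fix}(T)\cap\operatorname{EP}(F): Ax\in\operatorname{Fix}(S)\cap\operatorname{EP}(G)\}.\tag{1.1}$$
Zhu, Yao, Liou and Yao [6] proposed Algorithm 3.1 below for this purpose. Their Theorem 3.2 gives strong convergence under the hypotheses of our Theorem 3.2, together with the conditions $\lambda_{n+1}/\lambda_n\to1$ and $\gamma_{n+1}/\gamma_n\to1$.

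### Earlier proofs

The proof in [6] bounds the iterates, compares successive resolvents, and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [7]. It then shows that each residual vanishes and concludes with Xu's lemma [8].

The shortest route we know in the literature uses strong quasi-nonexpansiveness instead; see Aoyama and Kohsaka [9], Cegielski [10] and, for a related split equilibrium iteration, Sulaver [11]. This route has three stages:

1. The iterates are shown to be bounded.
2. A recursion $a_{n+1}\le(1-\eta\alpha_n)a_n+\cdots$ is derived for the squared error.
3. The recursion is resolved by a scalar result, such as Maingé's lemma [12] combined with Xu's, the lemma of Saejung and Yotkaew [13], or [11, Lemma 2.2].

This approach already avoids ratio conditions for related schemes, so we claim no novelty for removing them.

Our contribution is a shorter argument. We count the small correction made at the end of each step as one more residual, and evaluate the strongly monotone operator at the *new* iterate. This gives inequality (3.6) with no bound on the iterates and no contraction estimate for $(1-\beta_n)I-\alpha_nB$. At the indices that matter, this one inequality supplies boundedness, vanishing residuals and closeness to the solution.

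The other ingredients have precedents. Restricting attention to steps with little or no decrease is the idea behind [12, 13], and subsequences with squared residuals of order $\alpha_n$ are used in [11]. Lemma 2.3 is Minty's classical argument [14], in its form for bifunctions [4, 15]. We include its proof and apply it to all four constraints in (1.1).

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We use Banach's contraction principle, the weak sequential compactness of closed balls, and the weak closedness of closed convex sets. We also use the characterization
$$u=P_Cx\iff u\in C\ \text{ and }\ \langle x-u,y-u\rangle\le0\quad\forall y\in C,\tag{2.1}$$
and the fact that $P_C$ is nonexpansive.

**Definition 2.1** A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. A bounded linear operator $B$ is *strongly positive with coefficient* $\gamma>0$ if $\langle Bx,x\rangle\ge\gamma\|x\|^2$ for all $x$.

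**Definition 2.2** A bifunction $F:C\times C\to\mathbb R$ is *admissible* if, for all $x,y,z\in C$:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

For admissible $F$, $\lambda>0$ and $x\in H$, the resolvent $U_\lambda^Fx$ is the unique $u\in C$ such that
$$F(u,y)\ge\Big\langle\frac{x-u}{\lambda},\,y-u\Big\rangle\quad\forall y\in C.\tag{2.2}$$
Its existence and uniqueness [4, 15] serve only to define the algorithm. The convergence proof uses nothing about resolvents except (2.2).

If $q\in\operatorname{EP}(F)$, then $F(u,q)\le-F(q,u)\le0$, so (2.2) gives $\langle x-u,u-q\rangle\ge0$. If $q$ is also fixed by a nonexpansive $T:C\to C$, it follows that
$$\|Tu-q\|^2\le\|u-q\|^2\le\|x-q\|^2-\|u-x\|^2.\tag{2.3}$$

**Lemma 2.3** *Let $F$ be admissible. Then $\operatorname{EP}(F)$ is closed and convex. Moreover, suppose that $u_k\in C$, $u_k\rightharpoonup u$, $\|e_k\|\to0$ and*
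$$F(u_k,y)\ge\langle e_k,y-u_k\rangle\quad\forall y\in C.$$
*Then $u\in\operatorname{EP}(F)$.*

*Proof* Let $M=\{u\in C:F(y,u)\le0\ \forall y\in C\}$. This set is closed and convex by (H4), and it contains $\operatorname{EP}(F)$ by (H2). Conversely, for $u\in M$, $y\in C$ and $u_t=ty+(1-t)u$ with $0<t<1$,
$$0=F(u_t,u_t)\le tF(u_t,y)+(1-t)F(u_t,u)\le tF(u_t,y).$$
Then (H3) gives $F(u,y)\ge0$. Hence $M=\operatorname{EP}(F)$.

In the second assertion $u\in C$, and $F(y,\cdot)$ is weakly lower semicontinuous by (H4). So (H2) gives, for every $y\in C$,
$$F(y,u)\le\liminf_k F(y,u_k)\le\lim_k\langle e_k,u_k-y\rangle=0.$$
Thus $u\in M$. ∎

The lemma also covers fixed points. For nonexpansive $T:C\to C$, put
$$F_T(x,y)=\langle x-Tx,y-x\rangle.$$
This bifunction is continuous, affine in $y$ and zero on the diagonal, and
$$F_T(x,y)+F_T(y,x)=\langle Tx-Ty,x-y\rangle-\|x-y\|^2\le0.$$
So it is admissible. Taking $y=Tx$ shows that $\operatorname{EP}(F_T)=\operatorname{Fix}(T)$.

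## 3 Main results

Let $T:C\to C$ and $S:D\to D$ be nonexpansive, and let $F$ and $G$ be admissible bifunctions on $C$ and $D$. Let $B:H_1\to H_1$ be strongly positive with coefficient $\gamma$, and let $f:H_1\to H_1$ be a $\rho$-contraction.

In [6], $f$ is given on $C$ only. That case is included by passing to $fP_C$, which changes neither the iterates, whenever they are defined, nor the asserted limit.

**Algorithm 3.1** ([6]) Fix $\sigma>0$ and $\delta>0$ with $\delta\|A\|^2<1$. Let $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n,\gamma_n>0$. Starting from any $x_0\in H_1$, set
$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)TU^F_{\lambda_n}\big(x_n+\delta A^*(SU^G_{\gamma_n}-I)Ax_n\big).\tag{3.1}$$

**Theorem 3.2** *Assume that $\Gamma\ne\emptyset$ and that*

- (C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (C3) $\liminf_n\lambda_n>0$;
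- (C4) $\liminf_n\gamma_n>0$;
- (C5) $\sigma\rho<\gamma$.

*Then the sequence (3.1) converges strongly to $p=P_\Gamma(\sigma f+I-B)p$, the unique point of $\Gamma$ satisfying*
$$\langle(\sigma f-B)p,\,y-p\rangle\le0\quad\forall y\in\Gamma.\tag{3.2}$$

*Proof* Put $V=B-\sigma f$, $\mu=\gamma-\sigma\rho>0$ and $L=\|B\|+\sigma\rho$. Then $V$ is $L$-Lipschitz and
$$\langle Vx-Vy,x-y\rangle\ge\mu\|x-y\|^2.$$
The set $\Gamma$ is closed and convex by Lemma 2.3. By (2.1), for every $t>0$ the solutions of (3.2) are the fixed points of $P_\Gamma(I-tV)$. For small $t$ this map is a contraction, since its squared Lipschitz constant is at most $1-2t\mu+t^2L^2$. So $p$ exists and is unique, and $t=1$ gives the stated formula.

*The inequality.* Write
$$z_n=U^G_{\gamma_n}Ax_n,\qquad y_n=x_n+\delta A^*(Sz_n-Ax_n),\qquad u_n=U^F_{\lambda_n}y_n,$$
$$v_n=\beta_nx_n+(1-\beta_n)Tu_n,\qquad g_n=BTu_n-\sigma f(x_n),$$
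so that $x_{n+1}=v_n-\alpha_ng_n$. Let $a_n=\|x_n-p\|^2$ and
$$r_n=\max\big\{\|z_n-Ax_n\|,\ \|Sz_n-Ax_n\|,\ \|u_n-y_n\|,\ \|Tu_n-x_n\|,\ \|x_{n+1}-v_n\|\big\}.$$

By (2.3) for $G$ and $S$,
$$\begin{aligned}
2\langle Ax_n-Ap,Sz_n-Ax_n\rangle&=\|Sz_n-Ap\|^2-\|Ax_n-Ap\|^2-\|Sz_n-Ax_n\|^2\\
&\le-\|z_n-Ax_n\|^2-\|Sz_n-Ax_n\|^2.
\end{aligned}$$
Expanding $\|y_n-p\|^2$ therefore gives the first line below. The second is (2.3) for $F$ and $T$, and the last two are identities:
$$\begin{aligned}
\|y_n-p\|^2&\le a_n-\delta\|z_n-Ax_n\|^2-\delta(1-\delta\|A\|^2)\|Sz_n-Ax_n\|^2,\\
\|Tu_n-p\|^2&\le\|y_n-p\|^2-\|u_n-y_n\|^2,\\
\|v_n-p\|^2&=\beta_na_n+(1-\beta_n)\|Tu_n-p\|^2-\beta_n(1-\beta_n)\|Tu_n-x_n\|^2,\\
a_{n+1}&=\|v_n-p\|^2-\|x_{n+1}-v_n\|^2-2\alpha_n\langle g_n,x_{n+1}-p\rangle.
\end{aligned}$$
Substitute each line into the next. Since $\inf_n\beta_n(1-\beta_n)>0$ by (C2), there is a constant $c>0$ such that
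$$a_n-a_{n+1}\ge2c\,r_n^2+2\alpha_n\langle g_n,x_{n+1}-p\rangle.\tag{3.3}$$

The point $v_n$ lies on the segment from $x_n$ to $Tu_n$, so
$$\|x_{n+1}-x_n\|\le2r_n,\qquad\|x_{n+1}-Tu_n\|\le2r_n.\tag{3.4}$$
Hence $\|g_n-Vx_{n+1}\|\le2Lr_n$, and strong monotonicity gives
$$\begin{aligned}
2\langle g_n,x_{n+1}-p\rangle&\ge2\langle Vp,x_{n+1}-p\rangle+2\mu a_{n+1}-4Lr_n\sqrt{a_{n+1}}\\
&\ge2\langle Vp,x_{n+1}-p\rangle+\mu a_{n+1}-\frac{4L^2}{\mu}r_n^2.
\end{aligned}\tag{3.5}$$
Choose $N$ such that $4L^2\alpha_n\le c\mu$ for $n\ge N$. Then (3.3) and (3.5) yield
$$\boxed{\ \frac{a_n-a_{n+1}}{\alpha_n}\ \ge\ \frac{c\,r_n^2}{\alpha_n}+\mu a_{n+1}+2\langle Vp,x_{n+1}-p\rangle\qquad(n\ge N).\ }\tag{3.6}$$

*Convergence.* Fix $\varepsilon>0$ and let
$$J=\{n\ge N: a_n-a_{n+1}<\varepsilon\alpha_n\}.$$
This set is infinite, since otherwise $\sum_n\alpha_n=\infty$ would force $a_n\to-\infty$. For $n\in J$, the right side of (3.6) is less than $\varepsilon$, so
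$$\frac{c\,r_n^2}{\alpha_n}+\mu a_{n+1}-2\|Vp\|\sqrt{a_{n+1}}<\varepsilon.$$
Consequently $\{x_{n+1}\}_{n\in J}$ is bounded, and $r_n^2=O(\alpha_n)\to0$ along $J$.

Suppose that $x_{n+1}\rightharpoonup\bar x$ along a subsequence of $J$. By (3.4), the definition of $r_n$ and $\|y_n-x_n\|\le\delta\|A\|r_n$, the points $x_n,y_n,u_n,Tu_n$ are within $O(r_n)$ of $x_{n+1}$. Also, $z_n$ and $Sz_n$ are within $r_n$ of $Ax_n$. Thus, along this subsequence, $u_n\rightharpoonup\bar x$ and $z_n\rightharpoonup A\bar x$, and by (C3) and (C4) the four vectors
$$\frac{y_n-u_n}{\lambda_n},\qquad u_n-Tu_n,\qquad\frac{Ax_n-z_n}{\gamma_n},\qquad z_n-Sz_n$$
tend to zero in norm. Apply Lemma 2.3 to $F$, $F_T$, $G$ and $F_S$, with these vectors respectively as $e_n$. Its hypothesis holds by (2.2) and the definitions of $F_T$ and $F_S$. We obtain $\bar x\in\Gamma$, so $\langle Vp,\bar x-p\rangle\ge0$ by (3.2).

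By weak compactness, $\liminf_{n\in J}\langle Vp,x_{n+1}-p\rangle\ge0$. Then (3.6) gives $\limsup_{n\in J}a_{n+1}\le\varepsilon/\mu$. Choose $m\in J$ such that
$$a_{n+1}\le2\varepsilon/\mu\quad\text{for all }n\in J\text{ with }n\ge m.$$
At every other index $n\ge m$ we have $a_{n+1}\le a_n$, by the definition of $J$. By induction, $a_{n+1}\le2\varepsilon/\mu$ for all $n\ge m$. Since $\varepsilon$ was arbitrary, $x_n\to p$. ∎

**Remark 3.3** The proof does not require $B$ to be self-adjoint. The estimate $\|(1-\beta_n)I-\alpha_nB\|\le1-\beta_n-\alpha_n\gamma$, used in [6, (3.8)], holds for self-adjoint $B$ and large $n$, but not for every $B$ allowed by Definition 2.1. For example, it fails for $\gamma=1$ and $B=I+R$, where $R$ rotates $\mathbb R^2$ through a right angle.

The special cases treated in [6] follow by specializing the data. Note that the resolvent of the zero bifunction is the metric projection, by (2.1).

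**Algorithm 3.4** With the parameters of Algorithm 3.1, set
$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)w_n,\tag{3.7}$$
using one of the following rules throughout:

1. $w_n=TP_C\big(x_n+\delta A^*(SP_D-I)Ax_n\big)$, with $\Gamma_1=\{x\in\operatorname{Fix}(T):Ax\in\operatorname{Fix}(S)\}$;
2. $w_n=U^F_{\lambda_n}\big(x_n+\delta A^*(U^G_{\gamma_n}-I)Ax_n\big)$, with $\Gamma_2=\{x\in\operatorname{EP}(F):Ax\in\operatorname{EP}(G)\}$;
3. $w_n=P_C\big(x_n+\delta A^*(P_D-I)Ax_n\big)$, with $\Gamma_3=\{x\in C:Ax\in D\}$.

In rule 1 the projections can be omitted whenever their arguments already lie in $C$ and $D$.

**Corollary 3.5** *Suppose that rule $i$ is used, that $\Gamma_i\ne\emptyset$, and that (C1), (C2) and (C5) hold. If $i=2$, assume also (C3) and (C4). Then the sequence (3.7) converges strongly to the unique $p$ with $p=P_{\Gamma_i}(\sigma f+I-B)p$.*

*Proof* In Theorem 3.2, take $F=G=0$ for rule 1, identity mappings $S$ and $T$ for rule 2, and both for rule 3. ∎

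## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
3. Censor, Y, Segal, A: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587-600 (2009)
4. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
5. He, ZH, Du, WS: On hybrid split problem and its nonlinear algorithms. Fixed Point Theory Appl. **2013**, 47 (2013)
6. Zhu, LJ, Yao, Z, Liou, YC, Yao, Y: Superimposed algorithms for the split equilibrium problems and fixed point problems. J. Inequal. Appl. **2014**, 380 (2014)
7. Suzuki, T: Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces. Fixed Point Theory Appl. **2005**, 103-123 (2005)
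8. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
9. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
10. Cegielski, A: Application of quasi-nonexpansive operators to an iterative method for variational inequality. SIAM J. Optim. **25**, 2165-2181 (2015)
11. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
12. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
13. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742-750 (2012)
14. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
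15. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
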